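\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\pistar}{\pi^\star}

\title{One Simulation Identity Suffices for Learning in POMDPs\\ with Hindsight Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
POMDPs become learnable when their latent states are disclosed after each training episode. The main theorem of \citet{lee2023} states that the algorithm HOP-B then has regret $\sqrt{(XYH^5+XAH^4)K\iota}$, up to terms of lower order in the number of episodes $K$. Here $X$, $Y$ and $A$ count latent states, observations and actions, $H$ is the horizon and $\iota$ is a logarithm. We give a short proof of this statement for the unmodified algorithm, with $H^5$ improved to $H^3$, by applying one telescoping identity three times. Our bound contains a term $\sqrt{X^2AH^3K}$ that is absent from the explicit version of the theorem in their appendix, and the leading term may absorb it only for exponentially large $K$. We show that this term cannot be deleted: the explicit version is false, and no algorithm achieves it.
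\end{abstract}

\section{Introduction}

An agent that controls a robot or schedules jobs usually sees only part of the state of its environment. Learning in such a partially observable Markov decision process (POMDP) can take exponentially many episodes \citep{krishnamurthy2016}. Often, however, a simulator or a log supplies the missing states once an episode is over. \citet{lee2023} formalized this as a Hindsight Observable Markov Decision Process (HOMDP). Their algorithm for the finite case, HOP-B, adds count-based bonuses to the reward and plans in the empirical model.

The algorithm is simple, but its analysis is long. It develops an $\alpha$-vector calculus, proves optimism by backward induction, and unrolls a second recursion that couples three families of $\alpha$-vectors. We ask how much of this is needed. Both inductions can be replaced by a single identity, and doing so exposes a step of the second one that is invalid under partial observability.

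\paragraph{Our contributions.}
\begin{enumerate}[nosep,leftmargin=16pt]
\item We give a self-contained proof of about two pages for an explicit regret bound on HOP-B (Theorem~\ref{thm:upper}). It implies the main theorem of \citet[Theorem~4.2]{lee2023} as worded there, with the same bonuses and confidence level and a better power of $H$ (Corollary~\ref{cor:main}(a)).
\item Their appendix restates the theorem with an explicit list of lower-order terms (their Theorem~C.1). We recover that version when $X\le H\iota$ or $XA\le YH^2\iota$. In general we prove it only with one extra term, $\sqrt{X^2AH^3K}$ (Corollary~\ref{cor:main}(b)).
\item We show that the version without the extra term is false. Every algorithm can be forced to incur regret $\Omega(X\sqrt K)$ with $Y=A=2$ and $H=\cO(\log X)$ (Theorem~\ref{thm:lower}).
\end{enumerate}

\section{Related Work}

For tabular MDPs, the optimistic analysis of \citet{jaksch2010} controls whole transition distributions and pays an extra factor in the number of states. \citet{azar2017} remove this factor from the leading term, using a recursion that loses a factor $1+1/H$ at each step. \citet{lee2023} adapt that recursion to HOMDPs.

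The closest argument to ours is also in \citet{lee2023}. Their Proposition~C.12 treats a variant of HOP-B with different bonuses through a simulation lemma in total variation, and obtains the transition term $\sqrt{X^2AH^5K\iota}$. \citet{zhang2024} analyze a risk-sensitive algorithm for step-dependent models using a reference measure and ``beta vectors''. Its risk-neutral regret is $\widetilde\cO(\sqrt{X^2YAH^5K})$. Neither result implies the theorem considered here. For latent MDPs with the context revealed in hindsight, the bounds of \citet{kwon2021} and \citet{zhou2023} carry an extra factor of the number of states or of the transition degree.

Our tools are known. The telescoping identity is a form of the simulation lemma of \citet{kearns2002}. The union bound over the continuation values of the optimal policy is taken from \citet{lee2023}, and the union bound over subsets follows \citet{weissman2003}. Multiplicative comparisons of two models appear, with Hellinger distance, in \citet{foster2021} and \citet{levy2024}. Our comparison uses the $1+1/H$ slack of \citet{azar2017}, and is essentially the calculation behind basic composition in approximate differential privacy \citep{dwork2014}. The contribution of our upper bound is to arrange these tools so that no recursion on value functions remains. Our lower bound extends the binary tree construction of \citet{lee2023} and uses the method of \citet{assouad1983}.

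\section{Hindsight Observable Markov Decision Process}

\subsection{Preliminaries}

We write $[n]=\{1,\dots,n\}$, read $1/0$ as $\infty$, and use $\lesssim$ for inequality up to a universal constant.

A finite POMDP has latent states $\cX$, observations $\cY$ and actions $\cA$, of sizes $X$, $Y$ and $A$. An episode starts from $x_1\sim\rho$. At step $h\in[H]$ the learner sees $y_h\sim O_\star(\cdot\mid x_h)$ and plays $a_h\sim\pi(\cdot\mid\tau_h)$, where $\tau_h=(y_{1:h},a_{1:h-1})$. The state then moves to $x_{h+1}\sim T_\star(\cdot\mid x_h,a_h)$. The initial law $\rho$ and the reward $r:\cX\times\cA\to[0,1]$ are known, while $T_\star$ and $O_\star$ are not. The return is $R=\sum_{h\in[H]}r(x_h,a_h)$, and $v(\pi)$ is its expectation under $\pi$. We fix a history-dependent policy $\pistar$ that maximizes $v$.

\subsection{Hindsight observability}

In episode $k\in[K]$ the learner runs a history-dependent policy $\hat\pi_k$. Afterwards it is shown $x_{1:H+1}$, which it may use to choose later policies. Its regret is
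\[
\Reg(K)=\sum_{k\in[K]}\bigl(v(\pistar)-v(\hat\pi_k)\bigr).
\]

\section{Learning in Finite HOMDPs}

\subsection{The HOP-B algorithm}

We recall the algorithm of \citet{lee2023}. Fix $\delta\in(0,1)$. Let $n_k(x)$ and $n_k(x,a)$ count the visits to $x$ and $(x,a)$ at steps $h\in[H]$ of the first $k-1$ episodes. Let $\hat O_k$ and $\hat T_k$ be the empirical conditional distributions, taken to be arbitrary distributions where the count is zero. The bonuses are
\[
\epsilon_k(x,a)=\min\Biggl\{2H,\sqrt{\frac{4H^3\log(XYAHK/\delta)}{n_k(x,a)}}\Biggr\},
\qquad
\epsilon_k(x)=\min\Biggl\{2,\sqrt{\frac{8Y\log(XYHK/\delta)}{n_k(x)}}\Biggr\}.
\]
HOP-B plays an optimal policy $\hat\pi_k$ for the POMDP with transitions $\hat T_k$, emissions $\hat O_k$ and reward $r(x,a)+H\epsilon_k(x)+\epsilon_k(x,a)$.

\subsection{Regret and sample complexity bounds}

Throughout, $\iota=\log(2X^2YAKH/\delta)$.

\begin{theorem}\label{thm:upper}
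On every finite HOMDP, with probability at least $1-\delta$, HOP-B satisfies
\[
\Reg(K)\lesssim\sqrt{(XYH^3+XAH^4)K\iota}+\sqrt{X^2AH^3K}+H^3X(Y+XA+A\iota)\log(2KH).
\]
\end{theorem}

\citet{lee2023} give their guarantee in two forms. Their Theorem~4.2 asserts regret $\sqrt{(XYH^5+XAH^4)K\iota}$ up to unspecified terms of lower order in $K$. Their Theorem~C.1 asserts that $\Reg(K)\lesssim\Phi$ with probability at least $1-5\delta$, where
\begin{align*}
\Phi={}&\sqrt{H^5K\log(2/\delta)}+\sqrt{XYH^5K\iota}+\sqrt{XAH^4K\iota}\\
&+H^4X^2A\iota(1+\log K)+H^3X\sqrt{Y\iota}+HXA\sqrt{H^3\iota}.
\end{align*}

\begin{corollary}\label{cor:main}
With probability at least $1-\delta$, HOP-B satisfies both of the following.
\begin{enumerate}[label=(\alph*),nosep]
\item $\Reg(K)\lesssim\sqrt{(XYH^3+XAH^4)K\iota}+\Lambda$, where
\[
\Lambda=H^3X(Y+XA+A\iota)\log(2KH)+\sqrt{X^2AH^3}\,e^{X/(2H)}
\]
is $\cO(\log^2K)$ for fixed $X,Y,A,H,\delta$.
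\item $\Reg(K)\lesssim\Phi+\sqrt{X^2AH^3K}$. In particular, $\Reg(K)\lesssim\Phi$ if $X\le H\iota$ or $XA\le YH^2\iota$.
\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{app:upper}. We make three comments.
\begin{itemize}[nosep,leftmargin=12pt]
\item The remainder $\Lambda$ has the same order in $K$ as the lower-order part of $\Phi$, but it contains a constant exponential in $X/H$. Section~\ref{sec:lower} shows that no polynomial can replace this constant. Theorem~\ref{thm:upper} is therefore the more informative statement.
\item For $\epsilon\le1$, the uniform mixture of $\hat\pi_1,\dots,\hat\pi_K$ is $\epsilon$-optimal after
$K=\widetilde\cO\bigl((XYH^3+XAH^4+X^2AH^3)/\epsilon^2\bigr)$ episodes. Here $\widetilde\cO$ hides only logarithms.
\item The proof never uses the optimality of $\pistar$. If the planner searches a restricted policy class, the same bound holds against the best policy in that class.
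\end{itemize}

\paragraph{Proof intuition.}
An episode consists of $2H$ draws, each from one row of $O_\star$ or $T_\star$. Switching the draws from one model to another, one at a time, writes a difference of expectations as a sum of one-draw errors. Applied to the return of $\pistar$, this gives optimism. Applied to the return of $\hat\pi_k$, it bounds the error in the estimated value. It remains to move the total bonus from the empirical model to the true one. The total bonus can reach $4H^2$, so an additive comparison would cost too much in $H$. However, we only need the bonus up to a constant factor. We therefore divide each empirical row by $1+1/(2H)$ before switching. This loses a factor of at most $e$ overall, and it shrinks the one-draw error from order $n^{-1/2}$ to order $n^{-1}$ after $n$ visits.

\section{Limits of Learning in Tabular HOMDPs}\label{sec:lower}

We next show that the dependence on $X$ and $K$ in the term $\sqrt{X^2AH^3K}$ is necessary. Appendix~\ref{app:lower} contains the proof.

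\begin{theorem}\label{thm:lower}
Let $N=2^m$ for an integer $m\ge1$, and let $K\ge N^2$. For every algorithm there is a HOMDP with $X=6N-4$, $Y=A=2$ and $H=2m+1$ on which
\[
P\bigl(\Reg(K)\ge N\sqrt K/32\bigr)\ge 1/8.
\]
If the algorithm outputs a policy $\hat\pi$ after $K$ episodes, there is also such a HOMDP on which $\E[v(\pistar)-v(\hat\pi)]\ge N/(16\sqrt K)$.
\end{theorem}

Take $K=N^3$ and $\delta=1/100$. Then $\Phi=\cO(N^2\log^6N)$, whereas the regret is at least $N^{5/2}/32$ with probability at least $1/8>5\delta$. For large $N$ this contradicts Theorem~C.1 of \citet{lee2023}. Taking $K$ to be a higher power of $N$ likewise rules out every remainder of the form $\mathrm{poly}(X,Y,A,H,\iota)\,K^{1/2-\kappa}$ with $\kappa>0$. The second claim shows that $\Omega(X^2/\epsilon^2)$ episodes can be necessary. Their $\Omega(XY/\epsilon^2)$ lower bound is thus not tight in general, although nothing here contradicts it.

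\paragraph{The gap in the earlier proof.}
Corollary~C.4 of \citet{lee2023} multiplies an entrywise upper bound on $\hat T_k-T_\star$ by a function $g$ and sums the result. This requires $g\ge0$. Their Lemma~C.11 applies it to the difference between the estimated $\alpha$-vector of $\hat\pi_k$ and the true $\alpha$-vector of $\pistar$. In an MDP, optimism makes the analogous difference nonnegative at every state. In a POMDP, a policy that looks better on average over the latent state can be much worse at a particular latent state, so the difference can take both signs.

\paragraph{Intuition for lower bound construction.}
As in the construction of \citet{lee2023}, a walk down a binary tree announces a random index $i\in\{0,1\}^m$ one bit at a time. We then let a single transition draw a second index $j$ and a hidden sign. A second, inverted tree announces $j$ while forgetting it, and the learner must finally guess the sign. The latent state never stores $i$ and $j$ together, so $\cO(N)$ states suffice. The history contains both, so there are $N^2$ unrelated biases to learn.

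\section{Discussion}

The regret of HOP-B can be bounded using one telescoping identity, standard concentration and a count of visits. This gives the leading term stated by \citet{lee2023}, with a better horizon dependence. It also gives a term that makes the sample complexity quadratic in the number of latent states, and this dependence separates HOMDPs from MDPs. We have not determined whether the factors $A$ and $H^3$ in that term are optimal. We have not addressed their results on function approximation.

\appendix

\section{The Simulation Identity}\label{app:identity}

We treat emissions and transitions alike. A \emph{row} $s$ is either a state $x$, with outcome set $\cY$, or a pair $(x,a)$, with outcome set $\cX$. A trajectory $\bar\tau=(x_1,y_1,a_1,\dots,x_{H+1})$ contains $2H$ \emph{draws}, where draw $t$ produces outcome $z_t$ from row $s_t$:
\[
(s_{2h-1},z_{2h-1})=(x_h,y_h),\qquad (s_{2h},z_{2h})=\bigl((x_h,a_h),x_{h+1}\bigr).
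\]
A \emph{table} $q$ assigns to each row $s$ a nonnegative measure $q_s$ of mass at most $1$ on its outcomes. The table is \emph{proper} if every mass equals $1$. For a function $F$ of the trajectory, put
\[
\E^\pi_q[F]=\sum_{\bar\tau}F(\bar\tau)\,\rho(x_1)\prod_{h\in[H]}\pi(a_h\mid\tau_h)\prod_{t\in[2H]}q_{s_t}(z_t).
\]
For a proper table this is the usual expectation.

\begin{lemma}\label{lem:sim}
Let $q$ be a proper table, let $q'$ be any table, and let $0\le F\le G$. Given the trajectory before draw $t$, let $g_t(z)$ be the sum of $F$ over all continuations after $z_t=z$, each weighted by its remaining factors of $\pi$ and $q'$. Then $0\le g_t\le G$ and
\begin{align}
\E^\pi_{q'}[F]-\E^\pi_q[F]
&=\E^\pi_q\sum_{t\in[2H]}\langle q'_{s_t}-q_{s_t},\,g_t\rangle \label{eq:identity}\\
&\le G\;\E^\pi_q\sum_{t\in[2H]}\max_U\bigl(q'_{s_t}(U)-q_{s_t}(U)\bigr),\label{eq:compare}
\end{align}
where $U$ ranges over all sets of outcomes of $s_t$.
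\end{lemma}

\begin{proof}
The weights of the continuations sum to at most $1$, so $0\le g_t\le G$. Let $I_t$ be the sum defining $\E^\pi_q[F]$, with $q'$ in place of $q$ at draws $t+1,\dots,2H$. The left side of \eqref{eq:identity} is $I_0-I_{2H}$. The sums $I_{t-1}$ and $I_t$ differ only in the factor for draw $t$. Both weight the earlier part of the trajectory by its probability under $(\pi,q)$, and the later part by $(\pi,q')$. Hence $I_{t-1}-I_t$ is the $t$th term on the right of \eqref{eq:identity}. For \eqref{eq:compare}, a linear function of a vector with entries in $[0,G]$ is maximized at $G\mathbf 1_U$ for some set $U$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:main}}\label{app:upper}

Since $\Reg(1)\le H$, we may assume $K\ge2$, so that $\iota\ge\log(4/\delta)$. Let $p$ be the table of $(O_\star,T_\star)$, and let $\hat p^k$ be the table of $(\hat O_k,\hat T_k)$. For the two kinds of rows, set
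\begin{align*}
c_x&=8H^2Y\log(XYHK/\delta), & L_x&=Y+2\iota,\\
c_{(x,a)}&=4H^3\log(XYAHK/\delta), & L_{(x,a)}&=X+2\iota.
\end{align*}
In this notation $\hat\pi_k$ maximizes $\E^\pi_{\hat p^k}[R+B_k]$ over $\pi$, where
\[
B_k=\sum_{t\in[2H]}b_k(s_t)\in[0,4H^2],\qquad b_k(s)=\min\Bigl\{2H,\sqrt{c_s/n_k(s)}\Bigr\}.
\]

\subsection{High-probability events}

We use two standard inequalities \citep[Theorems~2.8 and~2.10]{boucheron2013}. Let $\hat\mu$ be the average of $n$ i.i.d.\ variables with mean $\mu$, and let $c,L>0$. If the variables lie in $[0,H]$, Hoeffding's inequality gives $P(\mu-\hat\mu>\sqrt{c/n})\le e^{-2c/H^2}$. If they lie in $\{0,1\}$, Bernstein's inequality gives $P\bigl(\hat\mu-\mu>\sqrt{2\mu L/n}+L/(3n)\bigr)\le e^{-L}$.

For $\omega=(y_{1:h},a_{1:h})$ with $h\in[H]$, let $V_\omega(x')\in[0,H]$ be the expected reward in steps $h+1,\dots,H$ of the true model, when $x_{h+1}=x'$ and $\pistar$ continues from the history $\omega$. Let $\cG_{(x,a)}$ be the set of all these functions, of which there are at most $H(YA)^H$. Let $\cG_x=\{0,H\}^{\cY}$. None of these sets depends on the data.

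\begin{lemma}\label{lem:event}
The following event $\cE$ has probability at least $1-3\delta/4$. For all $k$ and $s$ with $n=n_k(s)\ge1$,
\begin{align}
\langle p_s-\hat p^k_s,\,g\rangle&\le\sqrt{c_s/n}
&&\text{for all }g\in\cG_s,\label{eq:hoeffding}\\
\hat p^k_s(U)&\le(1+\eta)\,p_s(U)+\frac{L_s}{\eta n}
&&\text{for all outcome sets $U$ and all }\eta\in(0,1].\label{eq:bernstein}
\end{align}
\end{lemma}

\begin{proof}
Sample $KH$ independent outcomes from each $p_s$ in advance, and let the $j$th draw from row $s$ use the $j$th of them. This does not change the law of the interaction. Now $\hat p^k_s$ is the empirical law of the first $n_k(s)$ samples, so it suffices to take a union bound over fixed $n\in[KH]$.

Put $M=XYAHK\ge2$ and $M'=XYHK\ge2$. For transition rows there are at most $M^{H+1}$ triples $(s,n,g)$. By Hoeffding's inequality, each violates \eqref{eq:hoeffding} with probability at most $(\delta/M)^{8H}$. For emission rows the corresponding numbers are $(M')^{Y+1}$ and $(\delta/M')^{16Y}$. Each of the two products is at most $\delta/4$.

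Next apply Bernstein's inequality with $\mu=p_s(U)$ and $L=L_s$. It gives \eqref{eq:bernstein} for all $\eta$ at once, because $\sqrt{2\mu L/n}\le\eta\mu+L/(2\eta n)$. A row with $d$ outcomes has $2^d$ sets $U$, and $2^de^{-L_s}\le e^{-2\iota}$. The total failure probability is therefore at most $2XA\cdot KH\cdot e^{-2\iota}\le\delta/4$.
\end{proof}

\subsection{Optimism via reward bonuses}

\begin{lemma}\label{lem:optimism}
On $\cE$, we have $v(\pistar)\le\E^{\hat\pi_k}_{\hat p^k}[R+B_k]$ for every $k$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:identity} with $\pi=\pistar$, $F=R$, $q=\hat p^k$ and $q'=p$. We claim that the $t$th summand is at most $b_k(s_t)$. It is always at most $H$, so we only need \eqref{eq:hoeffding} to hold for $g_t$. At an emission draw, $g_t\in[0,H]^{\cY}$ is a convex combination of elements of $\cG_{s_t}$. At a transition draw, $g_t$ equals some $V_\omega$ plus the reward already collected. That reward is a constant, which cancels because both tables are proper. This proves the claim. Hence $v(\pistar)\le\E^{\pistar}_{\hat p^k}[R+B_k]$, and replacing $\pistar$ by the maximizer $\hat\pi_k$ can only increase the right side.
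\end{proof}

\subsection{Proof of the theorem}

\paragraph{One episode.}
Assume $\cE$ and fix $k$. Abbreviate $\E=\E^{\hat\pi_k}_p$ and $\hat\E=\E^{\hat\pi_k}_{\hat p^k}$. By Lemma~\ref{lem:optimism},
\begin{equation}\label{eq:split}
v(\pistar)-v(\hat\pi_k)\le\bigl(\hat\E[R]-\E[R]\bigr)+\hat\E[B_k].
\end{equation}
For the first term, apply \eqref{eq:compare} with $F=R$, $q=p$ and $q'=\hat p^k$. When $n_k(s)\ge L_s$, use \eqref{eq:bernstein} with $\eta=\sqrt{L_s/n_k(s)}$. Otherwise bound the maximum in \eqref{eq:compare} by $1$. This gives
\begin{equation}\label{eq:reward}
\hat\E[R]-\E[R]\le H\,\E\sum_t\min\Bigl\{1,\,2\sqrt{L_{s_t}/n_k(s_t)}\Bigr\}.
\end{equation}
For the second term, take $\eta=1/(2H)$ and $q'=\hat p^k/(1+\eta)$. Every trajectory has $2H$ draws, so
\[
\hat\E[B_k]=(1+\eta)^{2H}\,\E^{\hat\pi_k}_{q'}[B_k]\le3\,\E^{\hat\pi_k}_{q'}[B_k].
\]
By \eqref{eq:bernstein}, $q'_s(U)-p_s(U)\le\min\{1,2HL_s/n_k(s)\}$. So \eqref{eq:compare} with $F=B_k$ and $q=p$ gives
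\begin{equation}\label{eq:bonus}
\hat\E[B_k]\le3\,\E[B_k]+12H^2\,\E\sum_t\min\bigl\{1,\,2HL_{s_t}/n_k(s_t)\bigr\}.
\end{equation}
Substituting \eqref{eq:reward} and \eqref{eq:bonus} into \eqref{eq:split}, we obtain
\begin{equation}\label{eq:episode}
v(\pistar)-v(\hat\pi_k)\le\E\sum_tf_{s_t}\bigl(n_k(s_t)\bigr),
\qquad
f_s(n)=\min\Bigl\{19H^2,\ \frac{2H\sqrt{L_s}+3\sqrt{c_s}}{\sqrt n}+\frac{24H^3L_s}{n}\Bigr\}.
\end{equation}

\paragraph{Summing over episodes.}
Let $W_k$ be the value of $\sum_tf_{s_t}(n_k(s_t))$ on the trajectory realized in episode $k$. It lies in $[0,D]$ with $D=38H^3$. Its conditional mean $\overline W_k$ given the earlier episodes is the upper bound in \eqref{eq:episode}. Since $e^{-w}\le1-w/2$ on $[0,1]$, the conditional mean of $e^{-W_k/D}$ is at most $e^{-\overline W_k/(2D)}$. Thus $\exp\bigl(\sum_k(\overline W_k/2-W_k)/D\bigr)$ has mean at most $1$. By Markov's inequality, with probability at least $1-\delta/4$,
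\begin{equation}\label{eq:martingale}
\sum_k\overline W_k\le2\sum_kW_k+76H^3\iota.
\end{equation}

Let $N_s\le KH$ be the total number of draws from row $s$. An episode draws from $s$ at most $H$ times, so the $j$th draw from $s$ occurs in an episode with $n_k(s)\ge j-H$. Since $f_s$ is nonincreasing,
\[
\sum_kW_k\le\sum_s\Bigl(19H^3+\sum_{j\in[N_s]}f_s(j)\Bigr)
\lesssim\sum_s\sqrt{(H^2L_s+c_s)N_s}+H^3\log(2KH)\sum_sL_s.
\]
We have $H^2L_s+c_s\lesssim YH^2\iota$ for the $X$ emission rows, and $H^2L_s+c_s\lesssim H^3\iota+XH^2$ for the $XA$ transition rows. The counts $N_s$ sum to $KH$ within each group. By the Cauchy--Schwarz inequality,
\[
\sum_s\sqrt{(H^2L_s+c_s)N_s}\lesssim\sqrt{XYH^3K\iota}+\sqrt{XAH^4K\iota}+\sqrt{X^2AH^3K}.
\]
Finally, $\sum_sL_s\lesssim X(Y+XA+A\iota)$. With probability at least $1-\delta$, both $\cE$ and \eqref{eq:martingale} hold. Then $\Reg(K)\le\sum_k\overline W_k$, and the theorem follows. \qed

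\subsection{Proof of the corollary}

For (a), suppose first that $X\le H\iota$. Then $\sqrt{X^2AH^3K}\le\sqrt{XAH^4K\iota}$. Otherwise $\log K\le\iota<X/H$, and so $\sqrt{X^2AH^3K}\le\sqrt{X^2AH^3}\,e^{X/(2H)}$.

For (b), only the last term of Theorem~\ref{thm:upper} needs attention. Since $\log(2KH)\le H(1+\log K)$,
\[
H^3XA(X+\iota)\log(2KH)\lesssim H^4X^2A\iota(1+\log K)\le\Phi.
\]
The rest of that term is at most $XYH^3\iota$. Because $\Reg(K)\le HK$ always holds, we may replace it by $\min\{HK,XYH^3\iota\}\le\sqrt{XYH^4K\iota}\le\Phi$. Under either condition in (b), we also have $\sqrt{X^2AH^3K}\le\Phi$. \qed

\section{Proof of Lower Bound Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Construction of instance class}

Let $\cY=\{0,1\}$, $\cA=\{-1,1\}$ and $\gamma=N/(4\sqrt K)\le1/4$. There are two kinds of latent states. The first are the $2N-2$ binary strings of length $1,\dots,m$. The second are the $4N-2$ pairs $(w,\sigma)$, where $w$ is a binary string of length $0,\dots,m$ and $\sigma\in\{-1,1\}$. An instance is indexed by an array of signs $u=(u_{ij})$ with $i,j\in\{0,1\}^m$. The initial state is a uniform string of length $1$, and the dynamics ignore the actions.
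\begin{itemize}[nosep,leftmargin=12pt]
\item A string emits its last bit. If its length is less than $m$, a uniform bit is then appended.
\item A string $i$ of length $m$ moves to $(j,\sigma)$, for $j\in\{0,1\}^m$, with probability $(1+\gamma\sigma u_{ij})/(2N)$.
\item A pair $(w,\sigma)$ with $w$ nonempty emits the first bit of $w$, and that bit is then deleted.
\item The pair $(\emptyset,\sigma)$ emits $0$, is absorbing, and has reward $\mathbf 1\{a=\sigma\}$. All other rewards are zero.
\end{itemize}
An episode is at $i$ at step $m$, at $(j,\sigma)$ at step $m+1$, and at $(\emptyset,\sigma)$ at step $H=2m+1$. The triple $(i,j,\sigma)$ determines all of its latent states and observations, and has law
\[
Q_u(i,j,\sigma)=\frac{1+\gamma\sigma u_{ij}}{2N^2}.
\]

\subsection{Suboptimality of a policy}

The observations of an episode are the bits of $i$, then the bits of $j$, then $0$. Let $\pi(a\mid i,j)$ be the probability that $\pi$ plays $a_H=a$ on these observations. For a given policy, this probability does not depend on $u$ or $\sigma$. The pair $(i,j)$ is uniform, and given this pair, $\sigma=u_{ij}$ with probability $(1+\gamma)/2$. The optimal policy therefore plays $a_H=u_{ij}$, and on instance $u$,
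\begin{equation}\label{eq:gap}
v(\pistar)-v(\pi)=\frac{\gamma}{N^2}\sum_{i,j}\pi(-u_{ij}\mid i,j)\in[0,\gamma].
\end{equation}

\subsection{Application of Assouad's method}

Let $\hat\pi$ be any policy that the algorithm produces during or after the $K$ episodes. It is a function of $K$ independent samples from $Q_u$ and of the algorithm's own randomness. Write $\E_u$ for the expectation over both. If $u'$ differs from $u$ only at $(i,j)$, then
\[
D_{\mathrm{KL}}\bigl(Q_u^{\otimes K}\,\|\,Q_{u'}^{\otimes K}\bigr)=\frac{K\gamma}{N^2}\log\frac{1+\gamma}{1-\gamma}\le\frac{4K\gamma^2}{N^2}=\frac14.
\]
Pinsker's inequality bounds the total variation distance by $\sqrt{D_{\mathrm{KL}}/2}\le1/2$. Since $u'_{ij}=-u_{ij}$, it follows that
\[
\E_u\bigl[\hat\pi(-u_{ij}\mid i,j)\bigr]+\E_{u'}\bigl[\hat\pi(-u'_{ij}\mid i,j)\bigr]\ge\frac12.
\]
Average this over a uniform $u$ and use \eqref{eq:gap}. The expected suboptimality of $\hat\pi$, averaged over instances, is at least $\gamma/4=N/(16\sqrt K)$. This proves the second claim of the theorem.

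Summing the same averaged bound over $\hat\pi_1,\dots,\hat\pi_K$ shows that some instance $u$ has $\E_u[\Reg(K)]\ge\gamma K/4$. By \eqref{eq:gap}, $\Reg(K)\le\gamma K$ always. On this instance, therefore,
\[
\frac{\gamma K}{4}\le\frac{\gamma K}{8}+\gamma K\cdot P\Bigl(\Reg(K)\ge\frac{\gamma K}{8}\Bigr).
\]
The probability is thus at least $1/8$. Since $\gamma K/8=N\sqrt K/32$, the first claim follows. \qed

\end{document}
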